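# Worst-Case Hardness of Joint Sparse Recovery at Nearly Full Rank under the Randomized Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiple measurement vector (MMV) problem, a matrix $X$ of rank $r$ with $k$ nonzero rows is determined by $B=AX$ once any $2k-r+1$ columns of $A$ are linearly independent. MUSIC attains this $l_0$ bound efficiently when $r=k$. When $r<k$ and the nonzero rows are in general position, compressive MUSIC and its variants attain it provided that $k-r$ support indices are supplied. We show that, in the worst case, almost all of these indices are needed. Assuming the randomized Exponential Time Hypothesis, no polynomial-time algorithm finds the support for every full-spark $A$ and every $X$ with nonzero rows in general position, at any prescribed rank whose defect $k-r$ is at least $\exp((\ln\ln k)^8)$. This includes $r=k-\lceil k^{\varepsilon}\rceil$. For any fixed $\beta\ge2$ and $0<\varepsilon<1$, the conclusion persists with up to $k+\beta(k-r)$ sensors, and when the algorithm is given $(1-\varepsilon)(k-r)$ correct indices chosen by an adversary. For defect at least $k^\varepsilon$, the lower bound is quasi-polynomial. No bound on the conditioning of the hard instances is claimed.

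## I. Introduction

Joint sparse recovery asks for the common support of several sparse vectors observed through one $m\times n$ sensing matrix. Its main attraction is that linearly independent snapshots reduce the number of sensors. With sparsity $k$ and rank $r$, the support is identifiable from $m=2k-r+1$ sensors [1], [2]. For $r=k$, the MUSIC algorithm [3], [4] finds it in polynomial time under no further assumption.

For $r<k$, Kim, Lee and Ye [5] and Lee, Bresler and Junge [6] showed that MUSIC still works after the signal subspace is augmented with $k-r$ correct atoms, if the nonzero rows are in general position. The generalized subspace criterion of Kim, Lee and Ye [7] goes further and tolerates wrong atoms among the correct ones. These criteria are purely algebraic and hold at the $l_0$ bound.

However, the correct atoms must first be found. Exhaustive search examines $\binom{n}{k-r}$ sets [2]. Greedy searches are guaranteed only under additional assumptions, such as randomness or a restricted isometry property (RIP) with a sufficiently small constant [5], [6], [8]. This leaves a basic question. *Do the algebraic hypotheses of the generalized subspace criterion alone allow efficient recovery, at least when the rank is close to $k$?*

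Hardness results for a single vector do not answer it. Sparse approximation is NP-hard [9], and so is, under randomized reductions, approximating the sparsest vector of a real subspace within any constant factor [10]. Kudria and Luo [11] recently proved hardness of decoding within the unique decoding radius for lattices and for codes over fixed finite fields. One can raise the rank of a single-vector instance by appending an identity block, but the resulting $X$ has $k-r+1$ parallel rows. General position requires many independent snapshots that all involve the hidden support, and a reduction must produce them without knowing that support.

The main contribution of this paper is a negative answer under the randomized Exponential Time Hypothesis. It holds for full-spark matrices, for rows in general position, and for every rank defect of at least $\exp((\ln\ln k)^8)$. It also holds when a worst-case set of $(1-\varepsilon)(k-r)$ correct indices is supplied. Hence, in this range, the number $k-r$ in the generalized MUSIC criterion is optimal to first order among all polynomial-time algorithms.

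The proof has two main steps. We first guess an observation of very low rank, which is short enough to enumerate. We then amplify its rank by taking tensor products of subspaces indexed by the cliques of a graph. A clique-counting inequality shows that the amplification creates no other small linear dependencies.

## II. The Partial Support Threshold

### A. Notation and Preliminaries

We write $A_I$ for the columns and $X^I$ for the rows indexed by $I$, $R(\cdot)$ for the range, and $\operatorname{supp}X$ for the set of indices of nonzero rows.

**Definition 1 (Canonical instance).** Let $1\le r\le k$ and $2k-r+1\le m<n$. A pair $A\in\mathbb Z^{m\times n}$, $B\in\mathbb Z^{m\times r}$ is a *canonical instance* of sparsity $k$ if:

- **(C1)** any $m$ columns of $A$ are linearly independent (full spark);
- **(C2)** $B=AX$, where $X$ has exactly $k$ nonzero rows and any $r$ of them are linearly independent (general position).

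In the notation of [7], (C1) reads $\delta^L_m(A)<1$. The matrix $X$ is the only solution with at most $k$ nonzero rows [1], [2]. Algorithms receive $A,B,k$, may be randomized, and must succeed with probability at least $2/3$. Their running time is measured in the bit length $L$ of the input. Our instances have $L=n^{O(1)}$.

The *randomized Exponential Time Hypothesis* (rETH) [12] states that, for some $\delta>0$, no bounded-error algorithm decides satisfiability of 3-CNF formulas with $t$ variables in time $O(2^{\delta t})$.

We use the following known results.

- **(F1)** *Sparsification* [12], [13]. For each $\delta>0$ there is a $\Delta$ with the following property. A 3-CNF formula with $t$ variables can be written, in time $2^{\delta t}t^{O(1)}$, as a disjunction of at most $2^{\delta t}$ 3-CNF formulas on the same variables, in each of which every variable occurs in at most $\Delta$ clauses.
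- **(F2)** *Isolation* [14]. If, for every $\delta>0$, satisfiability of 3-CNF formulas with at most one satisfying assignment can be decided in randomized time $O(2^{\delta t})$, then rETH fails.
- **(F3)** *Rado's theorem* [15]. Subspaces $U_1,\dots,U_w$ contain linearly independent vectors $u_i\in U_i$ if and only if $\dim\sum_{i\in T}U_i\ge|T|$ for every $T\subset\{1,\dots,w\}$.
- **(F4)** *Zykov's theorem* [16], combined with Maclaurin's inequality. A graph with at most $s$ vertices and no clique larger than $D$ has at most $\binom Dj(s/D)^j$ cliques of size $j$.
- **(F5)** *Schwartz–Zippel lemma* [17]. A nonzero polynomial of degree at most $w$ vanishes with probability at most $w/u$ when its variables are independent and uniform on $\{1,\dots,u\}$.

### B. Sufficient and Necessary Partial Support

The positive side is known. We restate it in the form needed here.

**Theorem 1 (Generalized MUSIC criterion [5]–[7]).** Consider a canonical instance with $S=\operatorname{supp}X$. Given a set $I$ with $|I\cap S|\ge k-r$ and $|I\setminus S|<m-k$, one can compute $S$ in polynomial time.

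*Proof.* The matrix $X^{S\setminus I}$ has at most $r$ rows, so they are independent. Hence $R([A_I~B])=R(A_{I\cup S})$. Since $|I\cup S|<m$, no other column of $A$ lies in this space. This identifies $I\cup S$, and solving $A_{I\cup S}Z=B$ gives $X$. ∎

By enumeration, $k-r-O(1)$ given correct indices are therefore enough. Our main result is a converse.

**Theorem 2.** Assume rETH, and fix $0<\varepsilon<1$ and $\beta\ge2$. Let $r=r(k)\ge1$ and $m=m(k)$ be integer functions, computable in time polynomial in $k$, such that
$$2k-r+1\le m\le k+\beta(k-r)$$
for all large $k$. Consider the task of computing $\operatorname{supp}X$ from a canonical instance with these parameters, together with an arbitrary given subset of $\operatorname{supp}X$ of size $\lfloor(1-\varepsilon)(k-r)\rfloor$.

1. If $k-r\ge\exp((\ln\ln k)^8)$ for all large $k$, no algorithm performs the task in polynomial time.
2. If $k-r\ge k^\varepsilon$ for all large $k$, no algorithm performs it in time $L^{O((\ln L)^{1/16})}$.
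3. If $k-r\ge\varepsilon k$ for all large $k$, part 2 holds even for instances with $n\le k^{1+\varepsilon}$.

The proof is completed in Section IV. Combining the two theorems gives the following.

**Corollary 1.** Under the assumptions of part 1, no polynomial-time algorithm produces, on every such instance, a list with at least $k-r$ correct indices and fewer than $m-k$ wrong ones.

**Remark 1.** Part 2 covers critical sampling, $m=2k-r+1$, at rank $r=k-\lceil k^{0.01}\rceil$. Part 3 covers $r=\lfloor0.99k\rfloor$ with $m=1000k$ and $n\le k^{1.01}$.

### C. From Hidden Subspaces to Canonical Instances

Projecting a canonical instance onto $R(B)^\perp$ sends the $k$ support atoms into a subspace of dimension $k-r$. We will construct this projected picture and then lift it.

**Definition 2.** A matrix $C$ has *type* $(k_1,d,g)$ with *inlier set* $S$ if $|S|=k_1\ge d$ and:

- $\operatorname{rank}C_S=d$, and any $d$ columns of $C_S$ are independent;
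- any $g$ or fewer columns outside $S$ are independent modulo $R(C_S)$.

**Lemma 1.** Let $C$ be an integer matrix of type $(k_1,d,g)$ with $n_1$ columns and inlier set $S$. Let $h\ge0$ and $k=k_1+h$, and suppose that
$$1\le r\le k_1-d,\qquad 2k-r+1\le m\le k_1-d+g,\qquad n\ge n_1+h+m.$$
From $C$ and these parameters, a randomized algorithm running in time polynomial in $n$ and the size of $C$ outputs $A$, $B$ and a set $I$ of $h$ indices. With probability at least $1-2n4^{-n}$, the pair $(A,B)$ is a canonical instance of sparsity $k$ with support $S\cup I$.

*Proof.* Replace $C$ by the block-diagonal matrix formed from $C$ and an identity matrix of order $n-n_1$. This preserves the type. Let $I$ consist of $h$ of the new indices, and put $r_1=k_1-d$.

Any $m$ columns of $C$, of which $k'$ are inliers, have rank at least
$$\min(k',d)+\min(m-k',g)\ge m-r_1. \tag{1}$$
Indeed, $g\ge m-r_1$ and $k'-\min(k',d)\le r_1$.

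Draw $R_1,\dots,R_4$ with independent entries uniform on $\{1,\dots,8^n\}$, and set
$$A=\begin{bmatrix}R_1C\\R_2\end{bmatrix},\qquad B=\begin{bmatrix}0\\R_3\end{bmatrix}+A_IR_4 .$$
Here $R_1$ has $m-r_1$ rows, $R_2$ is $r_1\times n$, $R_3$ is $r_1\times r$, and $R_4$ is $h\times r$.

For each $m$-set $J$, the determinant of $A_J$ is a nonzero polynomial in $R_1,R_2$. To see this, use (1) to let $R_1$ select $m-r_1$ independent rows of $C_J$, and let $R_2$ complete them to a basis. By (F5) and a union bound, (C1) fails with probability at most $n4^{-n}$. Assume that it holds.

Since $A_S$ is injective, $(R_2)_S$ maps the $r_1$-dimensional space $\ker C_S$ bijectively onto $\mathbb R^{r_1}$. So there is a $k_1\times r_1$ matrix $X_1$ such that $C_SX_1=0$ and $(R_2)_SX_1$ is the identity. Any $r_1$ rows of $X_1$ are independent. Otherwise $\ker C_S$ would contain a nonzero vector with at most $d$ nonzero entries.

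Now $B=AX$, where $X^S=X_1R_3$, $X^I=R_4$, and all other rows vanish. Since $r\le r_1$, any $r$ rows of $X^{S\cup I}$ can be given arbitrary values by a choice of $R_3,R_4$. Each $r\times r$ minor is thus a nonzero polynomial, and (C2) fails with probability at most $n4^{-n}$. ∎

## III. Construction of the Hidden Subspace

### A. Starting Point: An Isolated Clique

A clique $Q$ with $K$ vertices is *isolated* if every clique not contained in $Q$ has at most $K/2$ vertices.

**Lemma 2.** Let $\psi$ be a 3-CNF formula with $t$ variables, each occurring in at most $\Delta$ clauses. Let $K\ge24\Delta\lceil\sqrt t\rceil$ be a multiple of $8$. In time $\exp(O(K\ln K))$ one can construct a graph $G$ with at most $K^{2K}$ vertices and the following property. If $\psi$ has exactly one satisfying assignment, then $G$ has an isolated $K$-clique $Q$, and the assignment can be computed in time $K^{O(1)}$ from any $K/2$ vertices of $Q$.

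*Proof.* See Appendix A. ∎

From now on, $G$ has at most $\nu=K^{2K}$ vertices and an isolated $K$-clique $Q$. Let $z$ be a large integer such that
$$16z^5\mid K,\qquad z^8\le K\le\exp(z^{1/3}). \tag{2}$$
All asymptotic estimates refer to $z\to\infty$ and are uniform under (2). Define
$$
\begin{aligned}
&j=K/z,\qquad \ell=z^2,\qquad \rho=K/z^4,\qquad \theta=j\rho/K=K/z^5,\\
&s=K+j/4,\qquad M=\lceil256zK\log_2K\rceil,\\
&d_0=(K-\rho)^\ell,\qquad \Lambda=(K+j/8)^\ell-1,\\
&b_0=\Lambda K^3,\qquad k_0=\lfloor\exp(\theta/10)\rfloor .
\end{aligned}
$$
Since $(\Lambda+1)/d_0\ge(1+1/(8z))^{z^2}\ge\exp(z/9)$ and $\Lambda<(2K)^\ell$, we have
$$\theta\ge z^3,\qquad \Lambda-d_0\ge zd_0,\qquad b_0d_0\le\exp(3z^2\ln K). \tag{3}$$

### B. First Step: Guessing a Low-Rank Observation

Take a prime $p\in(K,2K]$. Let $\Gamma$ be the $K\times\rho$ integer matrix whose $(a,c)$ entry is $a^{c-1}\bmod p$. Any $\rho$ of its rows are independent modulo $p$, and hence over $\mathbb R$.

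For $i=1,\dots,\ell$, let $\Phi_i$ have one column $\phi_v^{(i)}$ for each vertex $v$ of $G$. All these columns are independent and uniform on $\{0,1\}^M$. List $Q$ in a fixed order and put
$$Y_i=(\Phi_i)_Q\,\Gamma . \tag{4}$$
Thus $Y_i$ is an MMV observation of a rank-$\rho$ signal supported on $Q$. We cannot compute it without knowing $Q$. However, its entries lie in $\{0,\dots,2K^2\}$, so the number of candidates for $(Y_1,\dots,Y_\ell)$ is only
$$(2K^2+1)^{\ell M\rho}=\exp\!\big(O(K^2\ln^2K/z)\big). \tag{5}$$
We try all of them and analyze the correct one.

Let $w_v^{(i)}$ be the orthogonal projection of $\phi_v^{(i)}$ onto $R(Y_i)^\perp$, multiplied by a common integer that clears denominators. Put
$$H_i=\operatorname{span}\{w_v^{(i)}:v\in Q\},\qquad w_v=w_v^{(1)}\otimes\cdots\otimes w_v^{(\ell)} .$$

**Lemma 3.** With probability $1-o(1)$, the following hold for all $i$.

- **(a)** $\dim H_i=K-\rho$. Moreover, $w_v^{(i)}\ne0$ for $v\in Q$, and $w_v^{(i)}\notin H_i$ for $v\notin Q$.
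- **(b)** Every nonzero linear functional on $H_i$ is nonzero at $w_v^{(i)}$ for more than $\rho$ vertices $v\in Q$.
- **(c)** For any $s$ vertices, the vectors $w_v^{(i)}$ span at least $K+j/8$ dimensions.
- **(d)** Every subspace of dimension at most $\Lambda$ contains $w_v$ for fewer than $2\Lambda$ vertices $v\notin Q$.

*Proof.* See Appendix B. ∎

### C. Second Step: Rank Amplification

For each $j$-clique $E$ of $G$, define
$$W_E=\bigotimes_{i=1}^{\ell}\operatorname{span}\{w_v^{(i)}:v\in E\},\qquad H=\bigotimes_{i=1}^{\ell}H_i .$$
Call $E$ *true* if $E\subset Q$ and *false* otherwise. By (a), $\dim H=d_0$ and
$$0\ne W_E\subset H\ \text{ for true }E,\qquad W_E\not\subset H\ \text{ for false }E. \tag{6}$$
For the second statement, take $v\in E\setminus Q$. No factor of $w_v$ lies in the corresponding $H_i$, so $w_v\in W_E\setminus H$.

The columns of the final matrix are random vectors in the spaces $W_E\otimes\mathbb R^b$, as described in Table I. The multiplicity $\mu$ is needed only for part 3 of Theorem 2.

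**Table I**

| Algorithm: HiddenSubspace$(G,z,K,\mu,b)$, with $N=\mu\nu^j$ |
|---|
| 1. Draw $\Phi_1,\dots,\Phi_\ell$. |
| 2. Keep each $j$-clique independently with probability $2k_0/\binom Kj$. Form a list containing each kept clique $\mu$ times. |
| 3. For every candidate $(Y_1,\dots,Y_\ell)$, perform steps 4 and 5. |
| 4. For each entry $E$ of the list, create a column labelled $E$. It is a combination of the vectors $w^{(1)}_{v_1}\otimes\cdots\otimes w^{(\ell)}_{v_\ell}\otimes u$, where $v_1,\dots,v_\ell\in E$ and $u$ is a standard basis vector of $\mathbb R^b$. The coefficients are independent and uniform on $\{1,\dots,8^N\}$. |
| 5. Output every matrix formed by an initial segment of these columns. |

The probability in step 2 is less than one because $\binom Kj\ge z^j$.

## IV. Analysis of the Construction

In Sections IV-A to IV-C, we assume the conclusions of Lemma 3.

### A. True Cliques Are Spread over the Hidden Subspace

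Property (b) says only that a hyperplane of $H_i$ misses a fraction $\rho/K$ of the vertices of $Q$. After amplification, a hyperplane of $H$ misses almost every true clique.

**Lemma 4.** A proper subspace $F$ of $H$ contains $W_E$ for at most $\exp(-\theta/8)\binom Kj$ true cliques $E$.

*Proof.* Let $\lambda$ be a nonzero functional on $H$ that vanishes on $F$. Regard it as a multilinear form on $H_1\times\cdots\times H_\ell$.

Draw $j$ vertices from $Q$, independently and uniformly. Maintain a sequence $v_1,\dots,v_i$, initially empty, such that
$$\lambda\big(w_{v_1}^{(1)},\dots,w_{v_i}^{(i)},\,\cdot\,,\dots,\,\cdot\,\big)\not\equiv0 .$$
While $i<\ell$, append a newly drawn vertex whenever this preserves the condition. Repetitions are allowed.

At each stage, the arguments after position $i+1$ can be fixed so as to leave a nonzero functional on $H_{i+1}$. By (b), the next draw is appended with conditional probability at least $\rho/K$. Since $\ell\le\theta/2$, the Chernoff bound shows that the sequence fails to reach length $\ell$ with probability at most
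$$\Pr\{\operatorname{Bin}(j,\rho/K)\le\theta/2\}\le\exp(-\theta/8).$$

Complete the set of drawn vertices at random to a $j$-subset $E$ of $Q$. By symmetry, $E$ is uniform. If the sequence reaches length $\ell$, then $\lambda$ does not vanish on $W_E$, so $W_E\not\subset F$. ∎

### B. False Cliques Do Not Concentrate in Small Subspaces

**Lemma 5.** A subspace $F$ of dimension at most $\Lambda$ contains $W_E$ for at most $\exp(-\theta/8)\binom Kj$ false cliques $E$.

*Proof.* We first count the false cliques inside a set $U$ of at most $s$ vertices. Each contains some $v\in U\setminus Q$, and so lies in the graph induced by $v$ and its neighbors in $U$. Any clique of that graph, together with $v$, is a clique not contained in $Q$. It therefore has at most $K/2$ vertices. By (F4), $U$ contains at most
$$\tau=s\binom{K/2}{j}\Big(\frac{2s}{K}\Big)^j$$
false $j$-cliques. Using $(K-2i)/(K-i)\le\exp(-i/K)$, we obtain
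$$
\frac{\tau}{\binom Kj}
=s\Big(\frac sK\Big)^j\prod_{i=0}^{j-1}\frac{K-2i}{K-i}
\le s\exp\Big(\frac{j^2}{4K}-\frac{j(j-1)}{2K}\Big)
\le4K\exp\Big(-\frac{K}{4z^2}\Big). \tag{7}
$$

Let $\mathcal F$ be the family of false $j$-cliques with $W_E\subset F$. Every vertex $v$ in a member of $\mathcal F$ has $w_v\in F$. By (d), the members of $\mathcal F$ cover at most $K+2\Lambda\le3\Lambda$ vertices.

Let $W_E^{[i]}$ be the product of the first $i$ factors of $W_E$, with $W_E^{[0]}=\mathbb R$. We claim that, for $0\le i\le\ell$ and every $\mathcal G\subset\mathcal F$,
$$|\mathcal G|>\tau(6\Lambda)^i\quad\Longrightarrow\quad\dim\sum_{E\in\mathcal G}W_E^{[i]}\ge(K+j/8)^i. \tag{8}$$

For $i=0$, this holds because $\mathcal G$ is nonempty. For $i\ge1$, let $\mathcal G_v$ consist of the members of $\mathcal G$ that contain $v$. Call $v$ *popular* if $|\mathcal G_v|>|\mathcal G|/(6\Lambda)$. At most $|\mathcal G|/2$ members contain a vertex that is not popular. Hence more than $\tau$ members consist entirely of popular vertices, and there must be more than $s$ popular vertices.

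By (c), we can choose $K+j/8$ popular vertices whose vectors $w_v^{(i)}$ are independent. The space in (8) contains the direct sum, over these vertices, of
$$\Big(\sum_{E\in\mathcal G_v}W_E^{[i-1]}\Big)\otimes w_v^{(i)} .$$
Since $|\mathcal G_v|>\tau(6\Lambda)^{i-1}$, each summand has dimension at least $(K+j/8)^{i-1}$ by induction. This proves (8).

Because $\dim F<(K+j/8)^\ell$, (8) gives $|\mathcal F|\le\tau(6\Lambda)^\ell$. By (2),
$$\ln\big(4K(6\Lambda)^\ell\big)=O(z^4\ln K)=O(z^{13/3}),\qquad K/z^2\ge z^6 .$$
Together with (7), this yields $|\mathcal F|/\binom Kj\le\exp(-K/(8z^2))\le\exp(-\theta/8)$. ∎

### C. Exact General Position

Sampling and the factor $\mathbb R^b$ turn these two counting bounds into exact independence statements.

**Theorem 3.** Let $\mu,b,k_1$ be positive integers with $b\ge\mu b_0$ and $d:=bd_0\le k_1\le\mu k_0$. The algorithm of Table I runs in time $\mu^{O(1)}\exp(O(K^2\ln^2K/z))$. Each output has at most $N$ columns and bit length $N^{O(1)}$. With probability $1-o(1)$, some output has type $(k_1,d,zd)$, and its inliers are labelled by true cliques that together cover at least $K/2$ vertices.

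*Proof.* The bounds on time and size follow from (5), from $\ln\nu^j=O(K^2\ln K/z)$, and from $M^\ell,b\le N$.

The expected number of kept true cliques is $2k_0$. With probability $1-o(1)$, at least $k_0$ are kept. We claim that, also with probability $1-o(1)$:

- **(P1)** every proper subspace of $H$ contains $W_E$ for at most $b_0$ kept true cliques;
- **(P2)** every subspace of dimension at most $\Lambda$ contains $W_E$ for at most $b_0$ kept false cliques.

For a fixed subspace, the count in question is a sum of independent indicators. By Lemmas 4 and 5, its mean is at most $2k_0\exp(-\theta/8)\le1$. It therefore exceeds $b_0$ with probability at most $1/(b_0+1)!\le2^{-b_0}$.

In both statements, a subspace may be replaced by the sum of the $W_E$ that it contains. That sum has dimension at most $\Lambda$, so at most $\Lambda$ of its terms generate it. There are at most $(2\nu^j)^\Lambda\le2^{b_0/2}$ such sums. A union bound proves the claim.

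We now check the condition of (F3). Let $T$ be a nonempty set of at most $d$ true entries of the list. If $|T|\le b$, their spaces $W_E\otimes\mathbb R^b$ span at least $b$ dimensions, by (6). If $|T|>b$, they involve more than $b_0$ distinct cliques. By (P1), they then span all of $H\otimes\mathbb R^b$, which has dimension $d$.

Next, let $T$ be a nonempty set of at most $zd$ false entries, and work modulo $H\otimes\mathbb R^b$. If $|T|\le b$, their spaces span at least $b$ dimensions, by (6). If $|T|>b$, then (P2) gives $\dim(H+\sum_{E\in T}W_E)>\Lambda$. Their spaces then span more than $b(\Lambda-d_0)\ge zd$ dimensions, by (3).

By (F3), any $d$ true entries admit independent columns. Likewise, any $zd$ or fewer false entries admit columns independent modulo $H\otimes\mathbb R^b$. Each of these at most $2^N$ independence statements is witnessed by a nonzero minor, of degree at most $N$ in the coefficients of step 4. By (F5), they all hold with probability at least $1-N4^{-N}$.

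The list has at least $\mu k_0\ge k_1$ true entries, so some initial segment contains exactly $k_1$ of them. This segment has type $(k_1,d,zd)$. If its true cliques cover $K'$ vertices, their spaces $W_E$ span at most $(K')^\ell$ dimensions. Since they span $H$, we have $K'\ge K-\rho\ge K/2$. ∎

### D. Proof of Theorem 2

We may take $\varepsilon$ rational, since decreasing it only strengthens the statement. Suppose that an algorithm excluded by the theorem exists. For each fixed $\Delta$, we will find, in randomized time $2^{o(t)}$, the satisfying assignment of any uniquely satisfiable 3-CNF formula $\psi$ with $t$ variables, each occurring in at most $\Delta$ clauses.

This contradicts rETH. Indeed, if a formula has exactly one satisfying assignment, then so does one of the formulas given by (F1). Running our procedure on all of them and checking its answers meets the hypothesis of (F2).

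*Parameters.* Choose $z=\lceil\ln^3t\rceil$ for part 1, and $z=\lfloor t^{1/16}\rfloor$ for parts 2 and 3. Let $K$ be the least multiple of $16z^5$ that is at least $24\Delta\lceil\sqrt t\rceil$. Then $K=\Theta(\sqrt t)$, and (2) holds for large $t$. Let $\mu=1$ for parts 1 and 2, and $\mu=\nu^{j\lceil2/\varepsilon\rceil}$ for part 3. Set
$$
\begin{aligned}
&k=\mu k_0,\qquad r=r(k),\qquad m=m(k),\\
&h=\lfloor(1-\varepsilon)(k-r)\rfloor,\qquad k_1=k-h,\\
&b=\lfloor\varepsilon(k-r)/d_0\rfloor,\qquad d=bd_0,\qquad n=N+h+m .
\end{aligned}
$$

By (3), the requirement $b\ge\mu b_0$ follows from
$$\varepsilon(k-r)\ge\mu\exp(3z^2\ln K). \tag{9}$$
In part 1, $\ln\ln k\sim\frac12\ln t$ and $z^2\ln K=O(\ln^7t)$, so (9) follows from $k-r\ge\exp((\ln\ln k)^8)$. In parts 2 and 3, $k_0\ge\exp(z^3/11)$ and $\ln K=O(\ln z)$. There (9) follows from $k-r\ge k_0^\varepsilon$ and from $k-r\ge\varepsilon\mu k_0$, respectively.

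In particular, $b\ge1$, so $\varepsilon(k-r)/2\le d\le\varepsilon(k-r)$. Hence $h+d\le k-r$, which means $r\le k_1-d$. Also,
$$m-k_1+d=(m-k)+h+d\le(\beta+1)(k-r)\le zd$$
for large $t$. Thus Theorem 3 applies, and so does Lemma 1 with $g=zd$. In part 3, moreover,
$$n\le(\beta+3)k\nu^j\le(\beta+3)k^{1+\varepsilon/2}\le k^{1+\varepsilon}.$$

*Procedure.* Build $G$ by Lemma 2, run Table I, and apply the algorithm of Lemma 1 to every output. Run the assumed algorithm on each resulting triple $(A,B,I)$, stopping it at its time bound. From each answer, collect the vertices in the labels of the returned columns, ignoring the columns added in Lemma 1. Attempt the decoding of Lemma 2, and test the result on $\psi$.

With probability $1-o(1)$, one triple is a canonical instance with $I\subset\operatorname{supp}X$, whose labelled support columns reveal at least $K/2$ vertices of $Q$ and no others. The procedure therefore succeeds with probability at least $2/3-o(1)$.

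*Running time.* Constructing all the instances takes time $\exp(O(t\ln^2t/z))$, and each has $\ln L=O(t\ln t/z)$. In part 1, the total time is $\exp(O(t/\ln t))$. In parts 2 and 3, $\ln L=O(t^{15/16}\ln t)$, and the total time is $\exp(O(t^{255/256}\ln^2t))$. Both are $2^{o(t)}$. ∎

## V. Discussion

### A. Relation to Robust Subspace Recovery

Hardt and Moitra [18] study points in $\mathbb R^D$ whose inliers lie in a $d$-dimensional subspace. Their Condition 2.1 requires that $D$ points be independent exactly when at most $d$ of them are inliers. Under this condition, they find the subspace in polynomial time when the inlier fraction exceeds $d/D$. They also derive hardness from small set expansion for a gap problem with no general position promise, and they ask for hardness from standard assumptions when $d<D-1$.

Theorem 3 gives such a result under their own condition, although at an inlier fraction far below their threshold.

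**Corollary 2.** Assume rETH, and fix integers $\beta,c\ge2$. No algorithm running in time $L^{O((\ln L)^{1/16})}$ finds the inliers of every integer point set that has $D=\beta d$, contains at least $d^c$ inliers, and satisfies the condition above.

*Proof.* Choose $z,K$ as in part 2 of Theorem 2. Apply Theorem 3 with $\mu=1$, $b=b_0$ and $k_1=k_0$. By (3), $k_1\ge d^c$ for large $t$. In a matrix of type $(k_1,d,zd)$, any set of at most $\beta d$ columns with at most $d$ inliers is independent. Multiply on the left by a matrix with $\beta d$ rows and entries uniform on $\{1,\dots,8^N\}$. By (F5), all these sets remain independent with probability $1-o(1)$. Sets with more than $d$ inliers remain dependent. The rest of Section IV-D applies unchanged. ∎

### B. Relation to Earlier Techniques

Lemma 2 is assembled from standard ingredients of probabilistically checkable proofs: a consistency graph [19], rows and columns of bivariate polynomials [20], and division by a vanishing polynomial [21]. Obtaining quasi-polynomial lower bounds from subexponential reductions follows [22]. The collision count behind (7) is similar in spirit to the counting in [23]. Random vectors in the span of an edge appear in [18], and random two-valued matrices are combined with tensor products in [10].

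The additions here are the guessed low-rank observation (4) and the amplification in Lemmas 4 and 5. Together they give nearly full rank, general position and full spark in the same instance.

### C. Limitations

Theorem 2 is conditional, asymptotic and worst-case. It gives no control of the conditioning of $A$ or $X$. It therefore does not conflict with guarantees based on a small RIP constant [6], [8], on random signals [24], or on Vandermonde structure. The supplied partial support is also chosen by the adversary, and nothing is claimed about randomly chosen correct indices.

Two gaps remain. The theorem does not cover unbounded rank defects below $\exp((\ln\ln k)^8)$. Its time bound is also far below the $n^{O(k-r)}$ cost of exhaustive search, and it does not establish NP-hardness at nearly full rank.

## VI. Conclusion

The generalized subspace criterion reduces rank-defective joint sparse recovery to finding $k-r$ correct indices. Under rETH, and for rank defect at least $\exp((\ln\ln k)^8)$, full spark and general position do not suffice to find them in polynomial time. This remains true when a fraction $1-\varepsilon$ of them is supplied in the worst case. In this range, an efficient recovery guarantee must use more than these algebraic conditions, such as conditioning, randomness or special structure of the sensing matrix.

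## Appendix A: Proof of Lemma 2

*An array of variables.* Put $q=K/8$ and $u=\lceil\sqrt t\rceil$, so that $q\ge3\Delta u$. Divide the at most $\Delta t$ clauses into at most $q$ groups of at most $u$ clauses. A variable shares a group with fewer than $3\Delta u$ other variables. Greedy coloring therefore assigns colors from $\{1,\dots,q\}$ so that the variables of each group have distinct colors.

Form a $q\times q$ array over $\mathbb F_p$, where $p\in(K,2K]$ is prime. Cell $(i,c)$ represents the variable of color $c$ in group $i$, if there is one. Impose the following equations.

- In row $i$, occupied cells are Boolean, empty cells are zero, and the clauses of group $i$ are satisfied.
- In column $c$, cells representing the same variable are equal.

Each row and each column needs at most $2q$ equations of degree at most three. If $\psi$ is uniquely satisfiable, this system has exactly one solution, and that solution displays the assignment.

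*Polynomial form.* Write the equations of row $i$ as $P_{i,e}=0$ and those of column $i$ as $P'_{i,e}=0$, for $1\le e\le2q$, padding with zero polynomials. Let $L_1,\dots,L_q$ be the Lagrange polynomials for the nodes $1,\dots,q$. Put $Z(x)=\prod_{i=1}^q(x-i)$ and
$$P(x,y;\xi)=\sum_{i,e}L_i(x)y^{e-1}P_{i,e}(\xi),\qquad P'(x,y;\xi)=\sum_{i,e}L_i(y)x^{e-1}P'_{i,e}(\xi).$$

Let $f_1(x,y)$ interpolate an array, with degree less than $q$ in each variable. The array solves the system if and only if there are polynomials $f_2,f_3$ with
$$
\begin{aligned}
P\big(x,y;f_1(x,1),\dots,f_1(x,q)\big)&=Z(x)f_2(x,y),\\
P'\big(x,y;f_1(1,y),\dots,f_1(q,y)\big)&=Z(y)f_3(x,y).
\end{aligned}\tag{10}
$$
In that case $f_2,f_3$ are unique. The degrees in $(x,y)$ of $f_1,f_2,f_3$ are less than $(q,q)$, $(3q,2q)$ and $(2q,3q)$, respectively. Thus (10) has exactly one solution $f^*=(f_1,f_2,f_3)$ within these bounds.

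*The graph.* A vertex is a triple $(a,U,U')$ consisting of:

- a position $a\in\{1,\dots,K\}$;
- three polynomials $U=(U_1,U_2,U_3)$ in $y$, of degrees less than $q,2q,3q$;
- three polynomials $U'=(U'_1,U'_2,U'_3)$ in $x$, of degrees less than $q,3q,2q$.

We require that $U(a)=U'(a)$ and
$$
\begin{aligned}
P\big(a,y;U_1(1),\dots,U_1(q)\big)&=Z(a)U_2(y),\\
P'\big(x,a;U'_1(1),\dots,U'_1(q)\big)&=Z(a)U'_3(x).
\end{aligned}
$$
Vertices $(a,U,U')$ and $(c,T,T')$ are adjacent if $a\ne c$, $U(c)=T'(a)$ and $T(a)=U'(c)$. There are at most $Kp^{12q}\le K^{2K}$ vertices. The vertices $(a,f^*(a,\cdot),f^*(\cdot,a))$ form a $K$-clique $Q$.

*Isolation.* Consider a clique $\{(a,U^a,U'^a):a\in J\}$ with $|J|\ge4q=K/2$. Treat each of the three components separately, and let $(D_1,D_2)$ be its degree bounds. Interpolate in $x$ to obtain a polynomial $f$ with $f(a,\cdot)=U^a$ at $D_1$ positions $a\in J$.

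For each $c\in J$, the polynomials $f(\cdot,c)$ and $U'^c$ agree at those $D_1$ positions, so they are equal. For each $a\in J$, the polynomials $f(a,\cdot)$ and $U^a$ now agree on all of $J$. Since $|J|\ge D_2$, they are equal too.

The resulting triple satisfies the first identity of (10) at every $x\in J$, and both sides have degree less than $4q$ in $x$. So this identity holds for all $x$. The same argument in $y$ gives the second identity. Hence the triple is $f^*$, and the clique lies in $Q$. The same interpolation recovers $f^*$, and with it the assignment, from any $K/2$ vertices of $Q$. ∎

## Appendix B: Proof of Lemma 3

A subspace of dimension $w$ contains at most $2^w$ points of $\{0,1\}^M$, because it projects injectively onto some $w$ coordinates [25]. A random column $\phi_v^{(i)}$ therefore lies in it with probability at most $2^{w-M}$.

*Part (a).* Except with probability at most $\ell\nu2^{K-M}=o(1)$, each $(\Phi_i)_Q$ has independent columns, and no other column of $\Phi_i$ lies in its range. Then $R(Y_i)$ is a $\rho$-dimensional subspace of that range. This gives $\dim H_i=K-\rho$, and $w_v^{(i)}\notin H_i$ for $v\notin Q$.

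If $w_v^{(i)}=0$ for some $v\in Q$, then $R(\Gamma)$ contains a standard basis vector. This is impossible, because a nonzero vector of $R(\Gamma)$ has fewer than $\rho$ zero entries.

*Part (b).* Let $y\in\mathbb R^K$ list the values of the functional at $w_v^{(i)}$, $v\in Q$. Then $y\ne0$, and (4) gives $y^T\Gamma=0$. Any $\rho$ rows of $\Gamma$ are independent, so $y$ has more than $\rho$ nonzero entries.

*Part (c).* Suppose that $s$ columns of some $\Phi_i$ have rank at most $s-j/16$. They can be ordered so that the last $j/16$ lie in the span of the others. Since $s\le2K\le M/2$, this event has probability at most
$$\ell\,\nu^s\,2^{-(M-s)j/16}\le\ell\,2^{4K^2\log_2K-8K^2\log_2K}=o(1).$$
Projection lowers the rank by at most $\rho\le j/16$. The projected rank is thus at least $s-j/8=K+j/8$.

*Part (d).* Condition on all the columns indexed by $Q$, which fixes the projections. The vectors $w_v^{(i)}$ with $v\notin Q$ are then independent random vectors. Each lies in a fixed subspace of dimension less than $2K$ with probability at most $2^{2K+\rho-M}\le\eta$, where $\eta=2^{-M/2}$.

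We claim that a tensor product of $i$ such independent vectors lies in a fixed subspace $F$ of dimension less than $(2K)^i$ with probability at most $i\eta$. The case $i=1$ was just shown. For $i>1$, put $F_x=\{y:x\otimes y\in F\}$, and let $D$ be the span of all $x$ with $\dim F_x\ge(2K)^{i-1}$.

For linearly independent vectors $x$, the spaces $x\otimes F_x$ form a direct sum inside $F$. Hence $\dim D<2K$, and the first factor lies in $D$ with probability at most $\eta$. When it does not, induction bounds the conditional probability by $(i-1)\eta$. This proves the claim.

If (d) fails, there are $2\Lambda$ distinct vertices outside $Q$ that can be ordered so that the last $\Lambda$ tensors $w_v$ lie in the span of the first $\Lambda$. Since $\Lambda<(2K)^\ell$, the claim bounds the probability of this event by $(\nu^2\ell\eta)^\Lambda=o(1)$. ∎

## References

[1] J. Chen and X. Huo, "Theoretical results on sparse representations of multiple-measurement vectors," *IEEE Trans. Signal Process.*, vol. 54, no. 12, 2006.

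[2] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, no. 2, 2012.

[3] R. Schmidt, "Multiple emitter location and signal parameter estimation," *IEEE Trans. Antennas Propag.*, vol. 34, no. 3, 1986.

[4] P. Feng and Y. Bresler, "Spectrum-blind minimum-rate sampling and reconstruction of multiband signals," in *Proc. ICASSP*, 1996.

[5] J. M. Kim, O. K. Lee, and J. C. Ye, "Compressive MUSIC: Revisiting the link between compressive sensing and array signal processing," *IEEE Trans. Inf. Theory*, vol. 58, no. 1, 2012.

[6] K. Lee, Y. Bresler, and M. Junge, "Subspace methods for joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, no. 6, 2012.

[7] J. M. Kim, O. K. Lee, and J. C. Ye, "Improving noise robustness in subspace-based joint sparse recovery," arXiv:1112.3446.

[8] J. Kim, J. Wang, L. T. Nguyen, and B. Shim, "Joint sparse recovery using signal space matching pursuit," arXiv:1912.12804.

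[9] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, vol. 24, no. 2, 1995.

[10] V. Bhattiprolu, V. Guruswami, E. Lee, and X. Ren, "Inapproximability of finding sparse vectors in codes, subspaces, and lattices," arXiv:2410.02636.

[11] S. Kudria and J. Luo, "Hardness of unique shortest vectors and bounded distance decoding," arXiv:2611.09497.

[12] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *J. Comput. Syst. Sci.*, vol. 62, no. 2, 2001.

[13] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, no. 4, 2001.

[14] C. Calabro, R. Impagliazzo, V. Kabanets, and R. Paturi, "The complexity of Unique $k$-SAT: An isolation lemma for $k$-CNFs," *J. Comput. Syst. Sci.*, vol. 74, no. 3, 2008.

[15] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, 1942.

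[16] A. A. Zykov, "On some properties of linear complexes," *Mat. Sbornik*, vol. 24, 1949.

[17] J. T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities," *J. ACM*, vol. 27, no. 4, 1980.

[18] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," in *Proc. COLT*, 2013; arXiv:1211.1041.

[19] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy, "Interactive proofs and the hardness of approximating cliques," *J. ACM*, vol. 43, no. 2, 1996.

[20] A. Polishchuk and D. A. Spielman, "Nearly-linear size holographic proofs," in *Proc. STOC*, 1994.

[21] E. Ben-Sasson and M. Sudan, "Short PCPs with polylog query complexity," *SIAM J. Comput.*, vol. 38, no. 2, 2008.

[22] S. Aaronson, R. Impagliazzo, and D. Moshkovitz, "AM with multiple Merlins," in *Proc. CCC*, 2014.

[23] P. Manurangsi, "Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph," in *Proc. STOC*, 2017.

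[24] Y. C. Eldar and H. Rauhut, "Average case analysis of multichannel sparse recovery using convex relaxation," *IEEE Trans. Inf. Theory*, vol. 56, no. 1, 2010.

[25] A. M. Odlyzko, "On subspaces spanned by random selections of $\pm1$ vectors," *J. Combin. Theory Ser. A*, vol. 47, no. 1, 1988.
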